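# DAMPED CURVATURE COMPENSATION IS INSTANCE-OPTIMAL FOR TASK-VECTOR TRANSFER: MINIMAX GAPS AND EXACT LOCAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task vector learned on one pretrained model can be reused on another, and a Hessian computed at the source can correct the reuse. The corrected rule, CurvTV, is known to satisfy a quadratic bound on its optimality gap and a quartic bound for nearby models. We study the best guarantee that any rule can extract from this information. For every source Hessian, model displacement and level of Hessian error, we characterize the worst-case gap of every candidate model, relative to the minimax gap, up to absolute constants. It follows that CurvTV can lose a factor of the condition number $\kappa$, whereas a damped version, DampTV, is within an absolute constant of the optimum at every instance. Under the original assumptions, DampTV keeps the quartic bound of CurvTV and improves the quadratic one by a factor of up to $\kappa^2/2$. For convex losses with globally Lipschitz Hessian, the two improvements become $\kappa$ and $\kappa^3$. Throughout the open Newton–Kantorovich region, we also give an exact finite-dimensional formula for the minimax gap, in every dimension, and identify the optimal constant in the quartic rate.

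## 1 INTRODUCTION

Base models are replaced often, and repeating every fine-tuning run after each release is expensive. Task vectors (Ilharco et al., 2022) offer a shortcut. If fine-tuning takes an anchor model $\theta_1$ to $\theta_1^\star$, one adds $\theta_1^\star-\theta_1$ to a target model $\theta_2$. This works well for some pairs of models (Cao et al., 2025) and poorly for others (Rinaldi et al., 2025).

Anonymous (2026) explain the difference through the curvature of the task loss along $d:=\theta_2-\theta_1$. Their method, CurvTV, corrects the transfer using the Hessian at $\theta_1^\star$. Consider proximal fine-tuning with coefficient $\alpha$ on a convex, $\beta$-smooth loss with $\rho$-Lipschitz Hessian, and put $\kappa:=1+\beta/\alpha$. Their Theorem 4.4 bounds the optimality gap of CurvTV by

$$\frac{\alpha\|d\|^2}{2}\min\Big\{\kappa\,\frac{\rho^2\|d\|^2}{4\alpha^2},\ \kappa^3\Big\}.\tag{1}$$

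CurvTV is a Newton step, so local perturbation bounds (Spokoiny, 2025) and exact univariate analyses (Rubbens et al., 2025) also apply to it. These results evaluate particular steps. They leave open the following question:

*How small a gap can any rule guarantee from the source curvature?*

We answer it in terms of the **residual magnitude**, the value of a convex problem that involves only source information and $d$ (Section 3.1). For nearby models we obtain the exact answer (Section 3.2). CurvTV turns out to be asymptotically optimal as $d\to0$, but it can be far from optimal for distant models. This raises a second question:

*Is there one rule that is optimal for every source and every target?*

There is, up to an absolute constant. The **Damp**ed **T**ask **V**ector (DampTV) shrinks the CurvTV step in directions of low curvature (Section 4). It satisfies Eq. (1) with both $\kappa$ and $\kappa^3$ replaced by $1$. The step adapts the modified Gauss–Newton method of Nesterov (2007) and robust least squares (El Ghaoui & Lebret, 1997), and this upper bound is short to prove. Our main work is to show that no rule does substantially better at any instance. Our contributions are the following:

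- We characterize the worst-case gap of every candidate model. The constants do not depend on the dimension, the conditioning, the displacement or the Hessian error (Theorem 3.1).
- We give the exact local minimax gap. It shows that the quartic order cannot be improved and determines its leading constant (Theorem 3.3).
- We strengthen the CurvTV guarantee under its own assumptions (Theorem 4.1).
- We prove that DampTV is instance-optimal (Theorem 4.2), while the worst competitive ratio of CurvTV has order $\kappa$ (Corollary 5.1).

## 2 Preliminaries

Let $\theta_1\ne\theta_2$ lie in $\mathbb R^n$, and let the task loss $\ell_\tau$ be $C^2$. As in Anonymous (2026), $\theta_i^\star$ minimizes

$$\mathcal L_i(\theta):=\ell_\tau(\theta)+\frac\alpha2\|\theta-\theta_i\|^2,\qquad\alpha>0.$$

We write a candidate model as $\theta_1^\star+x$ and set $F(x):=\mathcal L_2(\theta_1^\star+x)$. Stationarity of $\theta_1^\star$ gives $\nabla F(0)=-g$, where $g:=\alpha d$.

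Let $\widehat H$ be a symmetric estimate of $\nabla^2\ell_\tau(\theta_1^\star)$, and define

$$A:=\alpha I+\widehat H,\qquad a:=\lambda_{\min}(A),\qquad s:=A^{-1}g,\qquad Q(x):=\tfrac12x^\top Ax-g^\top x.$$

**Vanilla transfer** is the candidate $x=d$, and **CurvTV** is $x=s$. Fix $0\le\mu<L:=\alpha+\beta$, $\rho>0$ and $\delta\ge0$. Throughout, $A\succ0$ has its spectrum in $[\mu,L]$.

**Assumption 2.1** (Curvature). $\mu I\preceq\nabla^2F\preceq LI$.

**Assumption 2.2** (Hessian regularity). $\|\nabla^2F(0)-A\|\le\delta$, and $\nabla^2F$ is $\rho$-Lipschitz.

Convex task losses correspond to $\mu=\alpha$, and $\mu<\alpha$ allows nonconvex ones. For $\mu>0$, let $\mathcal F$ be the set of $C^2$ functions with $\nabla F(0)=-g$ that satisfy both assumptions on $\mathbb R^n$. The **worst-case gap** and the **minimax gap** of the instance $(A,g,\mu,L,\rho,\delta)$ are

$$W(x):=\sup_{F\in\mathcal F}\big[F(x)-\min F\big],\qquad W^\star:=\inf_{x\in\mathbb R^n}W(x).$$

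Every convex $F$ with $\nabla F(0)=-g$ comes from a task consistent with the source data. Indeed, for $\ell_\tau(\theta)=F(\theta-\theta_1^\star)-\frac\alpha2\|\theta-\theta_2\|^2$, the objective $\mathcal L_1$ is convex and stationary at $\theta_1^\star$. Hence $W^\star$ is the best guarantee of any rule that sees $\theta_1,\theta_1^\star,\theta_2,\widehat H$ and the constants. Randomization does not help, by Jensen's inequality.

Matrix norms are operator norms, and $\|z\|_M^2:=z^\top Mz$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 The Limits of Task-vector Transfer

Section 3.1 treats arbitrary displacements up to constants. Section 3.2 treats local displacements exactly.

### 3.1 Residual Magnitude Controls the Minimax Gap

The source curvature becomes less reliable as the candidate moves away from $\theta_1^\star$. Put

$$\eta(r):=\min\{\delta+\rho r,\ L-\mu\},\qquad\omega(r):=\int_0^r\eta(t)\,dt.$$

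Every $F\in\mathcal F$ satisfies $\|\nabla^2F(x)-A\|\le\eta(\|x\|)$. Integrating along $[0,x]$ gives

$$\|\nabla F(x)-(Ax-g)\|\le\omega(\|x\|).\tag{2}$$

The **residual magnitude** $m$ is the smallest gradient norm that Eq. (2) certifies:

$$m:=\min_xJ(x),\qquad J(x):=\|Ax-g\|+\omega(\|x\|).\tag{3}$$

The curvature uncertainty at this scale is $\gamma:=\min\{\sqrt{\delta^2+2\rho m},\ L-\mu\}$.

**Theorem 3.1** (Worst-case gaps). *There is an absolute constant $K\ge1$ such that the following holds for every instance with $\mu>0$.*

*(i) The minimax gap satisfies $m^2/a\lesssim W^\star\le m^2/(2\mu)$. Moreover,*

$$W^\star\asymp\frac{m^2}{a}\ \text{ if }\gamma\le\frac a4,\qquad\qquad W^\star\asymp\frac{m^2}{\mu}\ \text{ if }\gamma\ge Ka.$$

*(ii) Every candidate $x\in\mathbb R^n$ satisfies*

$$W(x)\asymp W^\star+T(x),\qquad T(x):=\|Ax-g\|_{A^{-1}}^2+\frac{\omega(\|x\|)^2}{a+\eta(\|x\|)}.$$

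The proof is in Appendices B.1 and B.2. For a convex loss with singular $\widehat H$, as in an overparameterized model, we have $a=\mu=\alpha$. Then $W^\star\asymp m^2/\alpha$ for every displacement. When $a\gg\mu$, part (i) shows a transition: the observed curvature $a$ stops helping once the uncertainty $\gamma$ exceeds it by a constant factor.

**Remark 3.2** (Vanilla transfer). Since $Ad-g=\widehat Hd$, part (ii) gives

$$W(d)\asymp W^\star+\|\widehat Hd\|_{A^{-1}}^2+\frac{\omega(\|d\|)^2}{a+\eta(\|d\|)}.$$

Theorem 3.3 of Anonymous (2026) brackets the gap of an individual loss within a factor $\kappa^3$, using a path-averaged Hessian that depends on the unknown $\theta_2^\star$. The formula above concerns the worst case and does not involve $\theta_2^\star$. It identifies what their point-Hessian proxy $\widehat Hd$ leaves out.

### 3.2 The Exact Gap in the Local Regime

For nearby models, we impose regularity only on the ball $\mathcal B:=\{z:\|z\|\le2\|s\|\}$. Let $\mathcal F_{\rm loc}$ consist of the convex $C^2$ functions on $\mathbb R^n$ with $\nabla F(0)=-g$ that satisfy Assumption 2.2 on $\mathcal B$. Define $W_{\rm loc}$ and $W_{\rm loc}^\star$ from this class as before. Put

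$$h:=\frac{\delta+\rho\|s\|}{a},\qquad\omega_0(r):=\delta r+\frac{\rho r^2}2,\qquad Y:=\{y\in\mathcal B:\|Ay-g\|\le\omega_0(\|y\|)\}.$$

For nonzero vectors $x,y$ at angle $\varphi$, let

$$\Phi_k(x,y):=\big(\|x\|^{2k}+\|y\|^{2k}-2\|x\|^k\|y\|^k\cos k\varphi\big)^{1/2}.$$

This is $|x^k-y^k|$ when a plane containing $x$ and $y$ is identified with $\mathbb C$.

**Theorem 3.3** (Exact local gap). *Suppose $h<1/2$. Then $W_{\rm loc}$ attains its minimum over $\mathbb R^n$ in $Y$, and every $x\in Y$ satisfies*

$$W_{\rm loc}(x)=\max_{y\in Y}\Big\{Q(x)-Q(y)+\frac\delta2\Phi_2(x,y)+\frac\rho6\Phi_3(x,y)\Big\}.\tag{4}$$

*Furthermore, with $p:=\omega_0(\|s\|)$,*

$$\Big(1-\frac{h^2}6\Big)\frac{p^2}{2a}\ \le\ W_{\rm loc}^\star\ \le\ W_{\rm loc}(s)\ \le\ \frac1{1-4h/3}\cdot\frac{p^2}{2a}.\tag{5}$$

The proof is in Appendix B.3. For $\delta=0$, the hypothesis is the strict form of the Newton–Kantorovich condition (Ortega, 1968), and Eq. (5) gives

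$$W^\star_{\rm loc}=\big(1+O(h)\big)\frac{\rho^2\|s\|^4}{8a}.$$

If $L\ge\|A\|+a$, every member of $\mathcal F_{\rm loc}$ satisfies the assumptions of Anonymous (2026) for all candidates in $\mathcal B$. Thus no rule improves their quartic order. For fixed $A$, Eq. (5) also shows that their sufficient condition $\delta=O(\|d\|)$ for a quartic gap is necessary.

## 4 Damped Curvature Compensation

Section 4.1 turns the residual magnitude into a transfer rule, and Section 4.2 gives its guarantees.

### 4.1 Damped Task Vector

Let $\hat x$ be any minimizer of $J$ in Eq. (3), and define $\theta_{\rm DampTV}:=\theta_1^\star+\hat x$. By Lemma B.3, either $\hat x=0$ or there is $\nu\ge0$ such that

$$\theta_{\rm DampTV}=\underbrace{\theta_1^\star+s}_{\text{CurvTV}}\ -\ \underbrace{\nu(A^2+\nu I)^{-1}s}_{\text{damping}}.$$

Given an eigendecomposition of $A$, DampTV therefore needs only a search over the scalar $\nu$. It makes no further use of the task data.

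If $\eta(\|s\|)<a$, DampTV equals CurvTV, because convexity of $\omega$ gives $J(x)\ge J(s)+(a-\eta(\|s\|))\|x-s\|$. In particular, DampTV inherits Eq. (5).

### 4.2 Theoretical Guarantees

We prove two guarantees in Appendix C.

1. **Segment assumptions.** DampTV meets the CurvTV bound and adds a branch with an absolute constant.
2. **Global assumptions.** DampTV is optimal at every instance up to an absolute constant.

Let $y:=\theta_2^\star-\theta_1^\star$, let $\bar H$ be the average of $\nabla^2\ell_\tau$ over $[\theta_1^\star,\theta_2^\star]$, and put $D:=\|\alpha(\alpha I+\bar H)^{-1}\|\,\|d\|$. In this notation, the bound in Theorem 4.4 of Anonymous (2026), which has $\delta=0$, is

$$\frac{LD^2}2\min\Big\{\frac{\rho^2D^2}{4a^2},\ \frac{L^2}{a^2}\Big\}.\tag{6}$$

With $\mu=0$, the hypotheses of the next theorem are theirs, applied to our candidate.

**Theorem 4.1** (Segment assumptions). *Let $\mu\ge0$. Suppose that $\nabla^2F\succ0$ and Assumption 2.1 hold on $[0,y]\cup[y,\hat x]$, and that Assumption 2.2 holds on $[0,y]$. Then*

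$$\mathcal L_2(\theta_{\rm DampTV})-\mathcal L_2(\theta_2^\star)\le\frac{LD^2}2\min\Big\{\frac{(\delta+\rho D/2)^2}{a^2},\ \frac{L^2}{a^2},\ 2\Big\}.$$

For $\delta=0$, this bound never exceeds Eq. (6). Its last branch removes the squared condition number, and it holds for every size of Hessian error.

**Theorem 4.2** (Instance optimality). *There is an absolute constant $C$ such that every instance with $\mu>0$ satisfies*

$$W(\hat x)\le\min\Big\{\frac{m^2}{2\mu},\ C\,W^\star\Big\}.$$

*If $\gamma\ge Ka$, then also $W(\hat x)\le\big(1+C\sqrt{\mu/\gamma}\big)W^\star$.*

The comparison is with the best candidate for the given Hessian and displacement. It includes the transition range $a/4<\gamma<Ka$. The second statement shows that the ratio tends to one as $\gamma/a\to\infty$.

**Remark 4.3** (Misspecified constants). Suppose DampTV is run with a modulus between $\eta/k$ and $k\eta$. Its output $\tilde x$ has $J(\tilde x)\le k^2m$. Since $T\le J^2/a$, Theorem 3.1 gives $W(\tilde x)\lesssim k^4W^\star$.

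## 5 Comparison on Convex Losses

**Corollary 5.1.** *Let $\mu=\alpha$. Then*

$$W(\hat x)\le\frac{\|d\|^2}{2\alpha}\min\Big\{\delta+\frac{\rho\|d\|}2,\ \alpha,\ \beta\Big\}^2,\qquad W(s)\lesssim\kappa\,W^\star.$$

*If moreover $\widehat Hd=0$, then with $\sigma:=\min\{\delta+\rho\|d\|,\beta\}$,*

$$W(\hat x)\asymp W^\star\asymp\frac{\min\{\sigma,\alpha\}^2}{\alpha}\|d\|^2,\qquad W(s)\asymp\frac{\sigma^2}{\alpha+\sigma}\|d\|^2.$$

Table 1: Gaps up to absolute constants, for $\widehat Hd=0$, $\delta=0$ and $\beta\ge\alpha$. Here $t:=\lVert d\rVert$.

| | $\rho t\le\alpha$ | $\alpha\le\rho t\le\beta$ | $\rho t\ge\beta$ |
|---|---|---|---|
| Earlier bound, Eq. (1) | $\kappa\rho^2t^4/\alpha$ | $\kappa\rho^2t^4/\alpha$ | $\kappa^3\alpha t^2$ |
| CurvTV, true worst case | $\rho^2t^4/\alpha$ | $\rho t^3$ | $\kappa\alpha t^2$ |
| DampTV and minimax gap | $\rho^2t^4/\alpha$ | $\alpha t^2$ | $\alpha t^2$ |

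**Obs 1: For nearby models, only the analysis was loose.** In the first column, CurvTV has the optimal order, and Eq. (1) overstates its gap by a factor $\kappa$.

**Obs 2: For distant models, the rule must change.** CurvTV passes through a cubic regime and ends a factor $\kappa$ above the optimum. No sharper analysis of CurvTV can remove this loss.

## 6 Conclusion

The residual magnitude controls what a source Hessian can guarantee about a target model. Its minimizer gives a transfer rule that is optimal up to an absolute constant at every instance. Locally, the minimax gap has an exact formula, and the quartic rate has an explicit optimal constant.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Directional curvature governs task-vector transfer: Theory and curvature compensation. Under review at ICLR 2027, 2026.

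Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

S. Cao, M. Wu, K. Prasad, Y. Tian, and Z. Liu. ParamΔ for direct mixing: Post-train large language model at zero cost. In *ICLR*, 2025.

D. Carando and J. T. Rodríguez. Symmetric multilinear forms on Hilbert spaces: Where do they attain their norm? *arXiv:1810.09373*, 2018.

S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed. Parameter estimation in the presence of bounded data uncertainties. *SIAM J. Matrix Anal. Appl.*, 19(1), 1998.

L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*, 18(4), 1997.

R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. *arXiv:1907.12116*, 2019.

R. Hildebrand. Optimal step length for the Newton method near the minimum of a self-concordant function. *arXiv:2003.08650*, 2020.

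G. Ilharco et al. Editing models with task arithmetic. *arXiv:2212.04089*, 2022.

Y. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, 22(3):469–483, 2007.

J. M. Ortega. The Newton–Kantorovich theorem. *American Mathematical Monthly*, 75(6), 1968.

F. Rinaldi et al. Update your transformer to the latest release: Re-basin of task vectors. *arXiv:2505.22697*, 2025.

A. Rubbens, N. Bousselmi, J. M. Hendrickx, and F. Glineur. Performance estimation of second-order optimization methods on classes of univariate functions. *arXiv:2506.22764*, 2025.

V. Spokoiny. Sharp bounds in perturbed smooth optimization. *arXiv:2505.02002*, 2025.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

N. D. Vanli, M. A. Donmez, and S. S. Kozat. Robust least squares methods under bounded data uncertainties. *Digital Signal Processing*, 36:82–92, 2015.

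## A Additional Discussions

### A.1 Related Works

The proximal model of transfer and the CurvTV rule are due to Anonymous (2026). Three further lines of work bear on our results.

**Perturbed minimizers.** Giordano et al. (2019) obtain higher-order approximations from higher derivatives at the source. Spokoiny (2025) gives nonasymptotic expansions around the Newton correction that do not involve an upper curvature bound. In the Euclidean metric, his Theorem 3.5 assumes $\delta=0$ and $h\le3/8$, and he discusses sharpness on a scalar cubic. Local upper bounds of quartic order without the factor $\kappa$ are therefore not new. We add the exact worst case, lower bounds against all rules for each prescribed Hessian, and the nonlocal regime.

**Exact analysis of second-order steps.** Rubbens et al. (2025) derive exact bounds for univariate functions and explain the obstacles in higher dimension. Hildebrand (2020) optimizes the length of a Newton step for self-concordant functions, with the Newton decrement as the criterion. His worst cases are planar, and his extremal controls are traceless reflections, as are the Hessians of our harmonic polynomials up to scale. The special role of planar configurations for symmetric multilinear forms is studied by Carando & Rodríguez (2018). Oracle lower bounds such as those of Arjevani et al. (2019) choose hard instances for many steps, whereas ours hold at every instance for one step. This viewpoint is that of the local radius of information (Traub et al., 1988).

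**Robust steps.** For $\delta=0$ and without the cap in $\eta$, minimizing $J$ is the step of Nesterov (2007) applied to $\nabla F=0$. For constant $\eta$, it is robust least squares (El Ghaoui & Lebret, 1997; Chandrasekaran et al., 1998), of which Vanli et al. (2015) study a regret version. We claim no novelty for this type of step. Our contribution is its instance optimality for the objective gap, together with Theorem 4.1.

### A.2 Limitations

Our results are theoretical, and we report no experiments. They concern exact proximal fine-tuning with a shared coefficient. Theorems 3.1 and 4.2 assume a globally strongly convex regularized objective, and their absolute constants are large and not optimized. Unlike CurvTV, DampTV needs estimates of the regularity constants. When $a\gg\mu$ and $a/4<\gamma<Ka$, we prove that DampTV is optimal up to a constant but only bracket the value of $W^\star$.

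## B Further Details on Section 3

The function $\eta$ is nonnegative, nondecreasing and concave. Hence

$$\eta(kr)\le k\eta(r)\quad(k\ge1),\qquad\tfrac12r\eta(r)\le\omega(r)\le r\eta(r).\tag{7}$$

Let $v$ be a unit eigenvector of $A$ with eigenvalue $a$, and put $\Lambda:=L-\mu$.

Call a symmetric matrix *admissible* if its spectrum lies in $[\mu,L]$. For admissible $M$, let $P_M$ be the spectral projector onto eigenvalues at most $(\mu+L)/2$, and put $S_M:=2P_M-I$. For $0\le\epsilon\le\Lambda/4$, the spectrum of $M+\epsilon S_M$ lies in $[\mu+\epsilon,L-\epsilon]$.

### B.1 Construction of Hard Losses

We build losses that show Hessian $A$ at the source but behave like a different quadratic elsewhere. The difficulty is that $A$ may touch both curvature bounds, so a plain cutoff would leave the class.

**Lemma B.1** (Splicing). *There is an absolute constant $C_0\ge1$ with the following property. Let $A,B$ be admissible, with $\|A-B\|\le\epsilon$ and $0<\epsilon\le\Lambda/72$. Then there is $G\in C^2(\mathbb R^n)$ whose Hessian is everywhere admissible and $\rho$-Lipschitz, and which satisfies*

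$$\nabla G(0)=0,\qquad\nabla^2G(0)=A,\qquad\sup_x\|\nabla G(x)-Bx\|\le C_0\epsilon^2/\rho.$$

*Proof.* We first construct $G$ so that both the Lipschitz constant and the gradient error are $\lesssim\epsilon$.

Consider $f(x)=\frac12\chi(r)\,x^\top Ex$, where $E$ is symmetric and $r=\|x\|>0$. Let $e=x/r$, let $w$ be a unit vector, and put $b=w^\top e$. Differentiation gives

$$w^\top\nabla^2f(x)w=\chi\,w^\top Ew+2r\chi'\,b\,w^\top Ee+\tfrac12e^\top Ee\,\big[r^2\chi''b^2+r\chi'(1-b^2)\big].\tag{8}$$

For $k\le3$, the $k$th derivative of $x\mapsto\|x\|$ has norm $\lesssim r^{1-k}$ in every dimension. The product rule therefore gives

$$\|\nabla^3f(x)\|\lesssim\|E\|\big(|\chi'|+r|\chi''|+r^2|\chi'''|\big).\tag{9}$$

Put $A':=A+\epsilon S_A$ and $B':=B+\epsilon S_B$. We define $G$ on three regions.

*Inner region: from $A$ to $A'$.* Fix a smooth $\phi$ with $\phi=0$ on $[-1,\infty)$, $\phi'=1$ on $(-\infty,-3]$, $0\le\phi'\le1$ and $|\phi''|\le3/4$. Let $\chi(r):=\exp\phi(\log r)$. Then $\chi$ is a multiple of $r$ near $0$ and equals $1$ near $r=1$. Also,

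$$0\le r\chi'\le\chi\le1,\qquad r^2|\chi''|=|\phi''+\phi'^2-\phi'|\,\chi\le\chi.$$

For $r\le1$, set $G(x):=\frac12x^\top Ax+\epsilon f(x)$ with $E=S_A$ and $f(0)=0$. Near the origin, $f$ is positively homogeneous of degree three. Thus $G$ is $C^2$, with $\nabla G(0)=0$ and $\nabla^2G(0)=A$.

Let $Z:=\nabla^2f(x)$. Eq. (8) gives $\|Z\|\le4\chi$. For a unit vector $w$ in the range of $P_A$, the first two terms of Eq. (8) are $\chi$ and $2r\chi'b^2\ge0$, so $w^\top Zw\ge\chi/2$. In the same way, $w^\top Zw\le-\chi/2$ for unit vectors in the kernel of $P_A$.

Split an arbitrary vector as $w=w_1+w_2$ with $w_1=P_Aw$. Then

$$\begin{aligned}w^\top(A+\epsilon Z-\mu I)w&\ge\tfrac\Lambda2\|w_2\|^2+\epsilon\chi\big(\tfrac12\|w_1\|^2-8\|w_1\|\|w_2\|-4\|w_2\|^2\big)\\&\ge\big(\tfrac\Lambda2-36\epsilon\big)\|w_2\|^2\ \ge\ 0.\end{aligned}$$

Exchanging the roles of $w_1$ and $w_2$ gives $A+\epsilon Z\preceq LI$.

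*Middle region: from $A'$ to $B'$.* We use a standard logarithmic cutoff. Stretching a fixed smooth step function of $\log r$ gives an absolute constant $K_0>1$ and a smooth $\zeta:[1,K_0]\to[0,1]$ with $r|\zeta'|\le1/8$ and $r^2|\zeta''|\le1/8$. It equals $0$ near $1$ and equals $1$ near $K_0$. For $1\le r\le K_0$, set

$$G(x):=\tfrac12x^\top A'x+\tfrac12\zeta(r)\,x^\top(B'-A')x.$$

Since $\|B'-A'\|\le3\epsilon$, Eq. (8) shows that $\nabla^2G$ is within $15\epsilon/16$ of $(1-\zeta)A'+\zeta B'$. That matrix has its spectrum in $[\mu+\epsilon,L-\epsilon]$, so $\nabla^2G$ is admissible.

*Outer region: from $B'$ toward $B$.* Fix a smooth $\psi$ with $\psi(t)=t^2/2$ on $[0,2K_0]$, $0\le\psi''\le1$, and $\psi''=0$ on $[3K_0,\infty)$. For $r\ge K_0$, set

$$G(x):=\tfrac12x^\top Bx+\epsilon\,\psi(\|P_Bx\|)-\epsilon\,\psi(\|(I-P_B)x\|).$$

The map $z\mapsto\psi(\|z\|)$ has Hessian between $0$ and $I$, gradient norm at most $3K_0$, and third derivative of norm $\lesssim1$. So $\nabla^2G$ is block diagonal with respect to $P_B$. The lower block of $B$ is raised by at most $\epsilon$, and the upper block is lowered by at most $\epsilon$. Hence $\nabla^2G$ is admissible.

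*Assembly.* The adjacent definitions equal $\frac12x^\top A'x$ near $r=1$ and $\frac12x^\top B'x$ near $r=K_0$. Thus $G$ is smooth away from the origin. By Eq. (9) and the bound on $\psi$, we have $\|\nabla^3G\|\le C_1\epsilon$ there, for an absolute $C_1\ge1$. The Hessian is continuous at the origin, so it is $C_1\epsilon$-Lipschitz on $\mathbb R^n$.

For $r\le K_0$ we have $\|\nabla^2G-B\|\le5\epsilon$. Together with the outer formula, this gives $\|\nabla G(x)-Bx\|\le6K_0\epsilon$ everywhere.

Finally, replace $G(x)$ by $t^2G(x/t)$ with $t=C_1\epsilon/\rho$. The lemma follows with $C_0=6K_0C_1$. □

From now on, $\lambda:=1/(256C_0)$ and $K:=8/\lambda$.

**Lemma B.2** (Testing with a quadratic). *Let $r>0$ and $\epsilon:=\lambda\eta(r)$. Let $B$ be admissible with $\|B-A\|\le\epsilon$. Then every $x$ and every unit vector $w$ satisfy*

$$W(x)\ge\frac{\big(|w^\top(Bx-g)|-\epsilon r/128\big)_+^2}{2\,w^\top Bw}.$$

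*Proof.* We claim that some $F\in\mathcal F$ satisfies $\|\nabla F(z)-(Bz-g)\|\le\epsilon r/128$ for all $z$.

If $\epsilon\le\delta$, take $F(z)=\frac12z^\top Bz-g^\top z$. Otherwise $\delta<\eta(r)/2$, and so $\rho r\ge\eta(r)/2$. Take $F(z)=G(z)-g^\top z$ with $G$ from Lemma B.1. Its gradient error is at most $C_0\epsilon^2/\rho\le2C_0\lambda\epsilon r=\epsilon r/128$. This proves the claim.

Choose the sign of $w$ so that $w^\top(Bx-g)\ge0$. For $t\ge0$, integration along the line gives

$$F(x)-F(x-tw)\ge t\big(w^\top(Bx-g)-\epsilon r/128\big)-\tfrac12t^2\,w^\top Bw.$$

Maximizing over $t$ proves the lemma. □

### B.2 Proof of Theorem 3.1

**Lemma B.3** (Optimality conditions). *The function $J$ has a minimizer $\hat x$. Put $\hat r:=\|\hat x\|$ and $q:=\|g-A\hat x\|$. There is a vector $u$ with*

$$\|u\|\le1,\qquad g-A\hat x=qu,\qquad\|Au\|\le\eta(\hat r),\qquad u^\top g\ge m.$$

*If $\hat x\ne0$, then $Au=\eta(\hat r)\hat x/\hat r$ and $\hat x=(A^2+\nu I)^{-1}Ag$, where $\nu=q\eta(\hat r)/\hat r$.*

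*Proof.* The function $J$ is finite, convex and coercive. The subdifferential of $\omega(\|x\|)$ is $\{\eta(\|x\|)x/\|x\|\}$ at $x\ne0$, and it is the ball of radius $\eta(0)$ at the origin. The condition $0\in\partial J(\hat x)$ gives the first three properties and the formula for $Au$.

Next, $u^\top g=q+\eta(\hat r)\hat r\ge q+\omega(\hat r)=m$. Multiplying $g-A\hat x=qu$ by $A$ gives the formula for $\hat x$. □

*Proof of Theorem 3.1.* Since $g\neq0$, we have $m>0$. Define $R>0$ by $\omega(R)=m$. The identity $(\delta+\rho r)^2=\delta^2+2\rho\,\omega(r)$ holds until $\eta$ reaches its cap, so $\eta(R)=\gamma$. Eqs. (2) and (7) and Lemma B.3 give

$$\hat r\le R,\qquad m\le\gamma R\le2m,\qquad\|Au\|\le\gamma,\qquad\|\nabla F(\hat x)\|\le m\quad(F\in\mathcal F).\tag{10}$$

Below, $r:=\|x\|$.

*Step 1: upper bounds at $\hat x$.* Strong convexity and Eq. (10) give $W(\hat x)\le m^2/(2\mu)$.

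Suppose $\gamma\le a/4$. On the ball of radius $R$ about $\hat x$, we have $\nabla^2F\succeq(a-\eta(2R))I\succeq\frac a2I$. For $t=\|z-\hat x\|\le R$, it follows that

$$F(z)-F(\hat x)\ge-mt+at^2/4\ge-m^2/a.$$

The middle expression is nonnegative at $t=R$. By convexity, $F\ge F(\hat x)$ outside the ball. Thus $W(\hat x)\le m^2/a$.

*Step 2: $W(x)\gtrsim T(x)$.* Taking $F=Q$ gives $W(x)\ge\frac12\|Ax-g\|^2_{A^{-1}}$.

For the second term of $T$, let $x\ne0$ and $\epsilon=\lambda\eta(r)$. Choose a symmetric orthogonal matrix $E$ with $Ex=rv$, namely a reflection or the identity. The matrices

$$B_\pm:=A+\tfrac\epsilon2S_A\pm\tfrac\epsilon2E$$

are admissible and within $\epsilon$ of $A$. Since $v^\top(B_+-B_-)x=\epsilon r$, one of them satisfies $|v^\top(B_\pm x-g)|\ge\epsilon r/2$. Lemma B.2 gives

$$W(x)\ge\frac{(\epsilon r/4)^2}{2(a+\epsilon)}\ge\frac{\lambda^2}{32}\cdot\frac{\omega(r)^2}{a+\eta(r)}.$$

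*Step 3: a bound for all candidates.* We show that

$$W(x)\gtrsim\frac{\gamma^2(R+r)^2}{a+\gamma}\ge\frac{m^2}{a+\gamma}.\tag{11}$$

If $r\ge R/4$, then $\eta(r)\ge\gamma/4$. Eq. (7) gives $T(x)\ge\gamma^2r^2/(64(a+\gamma))$.

If $r<R/4$, then $u^\top(g-Ax)\ge m-\gamma r\ge\gamma R/4$. Since $u^\top Au\le\gamma$, Cauchy–Schwarz gives $T(x)\ge\gamma R^2/16$.

In both cases, Step 2 yields Eq. (11).

*Step 4: a hidden flat direction.* Suppose $\gamma\ge Ka$. We show that $W(x)\gtrsim m^2/\mu$ for all $x$.

If $\mu r>m/2$, Eq. (11) gives $W(x)\gtrsim\gamma r^2\ge\mu r^2\ge m^2/(4\mu)$.

Now let $\mu r\le m/2$. Choose the sign of $v$ so that $v^\top(g-\mu x)\ge0$, and put

$$w:=\frac{v+\lambda u/8}{\|v+\lambda u/8\|}.$$

The denominator lies in $[1/2,2]$, and $a\le\lambda\gamma/8$. Hence

$$\|Aw\|\le\lambda\gamma/2,\qquad w^\top(g-\mu x)\ge\tfrac\lambda{16}(m-\mu r)\ge\lambda m/32.$$

Let $\Pi:=I-ww^\top$, $A_0:=A-\mu I$ and $B:=\mu I+\Pi A_0\Pi$. Then $B$ is admissible and $Bw=\mu w$. From $A-B=ww^\top A_0+\Pi A_0ww^\top$ we get

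$$\|A-B\|\le2\|A_0w\|\le2\|Aw\|\le\lambda\eta(R).$$

Apply Lemma B.2 at radius $R$. Its error term is $\lambda\gamma R/128\le\lambda m/64$. Therefore $W(x)\ge(\lambda m/64)^2/(2\mu)$.

If $\gamma<Ka$, Eq. (11) gives $W^\star\gtrsim m^2/a$. If $\gamma\ge Ka$, the same bound follows from Step 4 and $\mu\le a$. Together with Step 1, this proves part (i).

*Step 5: comparison with $\hat x$.* Put $\Sigma:=\sqrt{T(x)}+m/\sqrt a$. By part (i) and Step 2,

$$\Sigma^2\lesssim T(x)+W^\star\lesssim W(x).$$

The triangle inequality through $s$ gives $\|x-\hat x\|_A\le\Sigma$, and so $m\|x-\hat x\|\le\Sigma^2$. Convexity and Eq. (10) give

$$W(\hat x)\le W(x)+m\|x-\hat x\|\lesssim W(x).\tag{12}$$

Taking the infimum over $x$ yields $W(\hat x)\lesssim W^\star$.

In the other direction, convexity and Eq. (2) give

$$F(x)-F(\hat x)\le\nabla F(x)^\top(x-\hat x)\le\Sigma^2+\omega(r)\|x-\hat x\|.$$

We bound the last term in three cases.

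- If $r\le R$, then $\omega(r)\le m$, and the term is at most $\Sigma^2$.
- If $\eta(r)\le a$, then $\omega(r)\le\sqrt{2aT(x)}$, and the term is at most $\sqrt2\,\Sigma^2$.
- Otherwise $\|x-\hat x\|\le2r\le4\omega(r)/\eta(r)$, and the term is at most $8T(x)$.

Thus $W(x)\le W(\hat x)+9\Sigma^2\lesssim W^\star+T(x)$. This proves part (ii). □

### B.3 Proof of Theorem 3.3

The key is a sharp bound on the difference of a Taylor remainder at two points. Let $\mathcal N$ be the set of $C^2$ functions $N$ with $\nabla N(0)=0$, $\|\nabla^2N(0)\|\le\delta$, and $\rho$-Lipschitz Hessian on $\mathcal B$.

Given a subspace of dimension at most two, let $\iota$ be the orthogonal projection onto it, followed by a linear isometry into $\mathbb C$. For complex numbers $\xi_2,\xi_3$ of modulus one, define the harmonic polynomial

$$N(z)=\operatorname{Re}\Big(\frac\delta2\xi_2\,\iota(z)^2+\frac\rho6\xi_3\,\iota(z)^3\Big).\tag{13}$$

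Its Hessian at $z$ is the form $(w,w')\mapsto\operatorname{Re}\big[(\delta\xi_2+\rho\xi_3\iota(z))\,\iota(w)\iota(w')\big]$. This has norm at most $\delta+\rho\|z\|$ and is globally $\rho$-Lipschitz in $z$. Hence $N\in\mathcal N$.

**Lemma B.4** (Two-point remainder). *If nonzero $x,y\in\mathcal B$ make an angle below $\pi/3$, then*

$$\max_{N\in\mathcal N}\,[N(x)-N(y)]=\frac\delta2\Phi_2(x,y)+\frac\rho6\Phi_3(x,y).$$

*The maximum is attained by a polynomial of the form (13).*

*Proof.* Identify the span of $x$ and $y$ with a subspace of $\mathbb C$. Choosing $\xi_k$ so that $\xi_k(x^k-y^k)=|x^k-y^k|$ attains the stated value.

For the upper bound, write $N(z)=\frac12z^\top Ez+N_3(z)$ with $E=\nabla^2N(0)$. The quadratic part contributes

$$\tfrac12(x-y)^\top E(x+y)\le\tfrac\delta2|x^2-y^2|.$$

The other part satisfies $\|\nabla N_3(z)\|\le\rho\|z\|^2/2$ on $\mathcal B$. Cubing maps the sector between $x$ and $y$ bijectively onto a sector of opening below $\pi$. The segment $[y^3,x^3]$ lies in the latter sector and avoids $0$. Its preimage

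$$z(t)=\big((1-t)y^3+tx^3\big)^{1/3}$$

is thus a smooth path from $y$ to $x$. It stays in $\mathcal B$ and satisfies $3z^2z'=x^3-y^3$. Therefore

$$N_3(x)-N_3(y)\le\int_0^1\frac\rho2|z|^2|z'|\,dt=\frac\rho6|x^3-y^3|.\qquad\square$$

*Proof of Theorem 3.3.* We proceed in five steps.

*Step 1: geometry of $Y$.* On $\mathcal B$ we have $\omega_0(\|z\|)\le ha\|z\|$. Every $y\in Y$ therefore satisfies $\|y-s\|\le h\|y\|$. So $y\ne0$, and its angle with $s$ is acute with sine at most $h<1/2$. Any two points of $Y$ thus make an angle below $\pi/3$.

Let $F\in\mathcal F_{\rm loc}$ and $N:=F-Q\in\mathcal N$. The map $z\mapsto s-A^{-1}\nabla N(z)$ sends $\mathcal B$ into itself and has Lipschitz constant at most $2h<1$. Its fixed point $y_F$ lies in $Y$ and is stationary for $F$. By convexity, $y_F$ is a global minimizer.

*Step 2: extension of the polynomials.* For $N$ as in Eq. (13), put

$$F(z):=Q(z)+N(z)+M\big(\|z\|^2-4\|s\|^2\big)_+^3.$$

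This function is $C^2$, and

$$\nabla^2F(z)\succeq\Big(a-\delta-\rho\|z\|+6M\big(\|z\|^2-4\|s\|^2\big)_+^2\Big)I.$$

Since $(a-\delta)/\rho>2\|s\|$, the right side is positive everywhere for large $M$. So $Q+N$ agrees on $\mathcal B$ with a member of $\mathcal F_{\rm loc}$.

Now let $x\in Y$. Applying Lemma B.4 to $x$ and $y_F$ proves "$\le$" in Eq. (4). For each $y\in Y$, extending the extremal polynomial and using $\min F\le F(y)$ proves "$\ge$".

*Step 3: the upper bound in Eq. (5).* Let $t:=\|y_F-s\|$. Then $t\le2h\|s\|\le\|s\|$, so $\rho t\le ha$. We also have $\|\nabla F(s)\|\le p$ and $\nabla^2F(s)\succeq a(1-h)I$. Taylor's theorem gives

$$F(s)-F(y_F)\le pt-\frac{a(1-h)}2t^2+\frac\rho6t^3\le pt-\frac a2\Big(1-\frac{4h}3\Big)t^2\le\frac{p^2}{2a(1-4h/3)}.$$

*Step 4: location of the optimal candidate.* Since $p\le ha\|s\|$, Step 3 gives $W_{\rm loc}(s)\le\frac38a\|s\|^2$. If $\|x\|\ge2\|s\|$, taking $F=Q$ gives $W_{\rm loc}(x)\ge\frac12a\|s\|^2$.

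The gradients and Hessians of the class are uniformly bounded on $\mathcal B$. Hence $W_{\rm loc}$ is continuous there, and it attains its global minimum at an interior point $x$.

Suppose $x\notin Y$, and put $w:=(Ax-g)/\|Ax-g\|$. Every $F\in\mathcal F_{\rm loc}$ then satisfies

$$w^\top\nabla F(x)\ge\|Ax-g\|-\omega_0(\|x\|)>0.$$

A small step along $-w$ decreases all these functions by at least a common positive amount. This contradicts minimality, so $x\in Y$.

*Step 5: the lower bound in Eq. (5).* Take $N$ as in Eq. (13) on the span of $s$ and $v$. Choose the phases so that $\xi_2\iota(s)\iota(v)$ and $\xi_3\iota(s)^2\iota(v)$ are positive reals. Then $v^\top\nabla N(s)=p$.

Let $F_\pm\in\mathcal F_{\rm loc}$ agree with $Q\pm N$ on $\mathcal B$, and put $t:=p/a\le\|s\|$. For $x\in\mathcal B$,

$$\begin{aligned}2W_{\rm loc}(x)&\ge F_+(x)-F_+(s-tv)+F_-(x)-F_-(s+tv)\\&=2\big(Q(x)-Q(s)\big)-at^2+N(s+tv)-N(s-tv)\\&\ge-at^2+2pt-\frac{\rho t^3}3=\frac{p^2}a\Big(1-\frac{\rho p}{3a^2}\Big).\end{aligned}$$

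The inequality $\rho p\le(ha)^2/2$ completes the proof. □

## C Further Details on Sections 4 and 5

### C.1 Proof of Theorem 4.1

Put $r:=\|y\|$, $e:=\hat x-y$ and $\xi:=g-Ay$. Integrating the Hessian along $[0,y]$ gives $(\alpha I+\bar H)y=g$, so $r\le D$. It also gives $\|\xi\|\le\omega(r)$, as in Eq. (2).

The curvature bound on $[y,\hat x]$ gives $F(\hat x)-F(y)\le\frac L2\|e\|^2$. It therefore suffices to prove

$$\|e\|^2\le2r^2,\qquad a\|e\|\le r\min\{\delta+\rho r/2,\ L\}.\tag{14}$$

Take $u,q,\hat r$ from Lemma B.3, whose proof does not use $\mu>0$. If $q>0$, then $\|u\|=1$, and so $a\le\|Au\|\le\eta(\hat r)$.

If $\hat x=0$, then $q>0$, $a\le\eta(0)$ and $\|e\|=r$. Eq. (14) follows. Assume from now on that $\hat x\ne0$. We have

$$Ae=\xi-qu,\qquad Au=\eta(\hat r)\hat x/\hat r,\qquad\|e\|^2=r^2-\hat r^2+2\hat x^\top e.\tag{15}$$

*First inequality.* Pairing the first identity with $u$ gives $\eta(\hat r)\,\hat x^\top e/\hat r\le\omega(r)$. By Eq. (7),

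$$\frac{\omega(r)}{\eta(\hat r)}\le\int_0^r\max\{1,t/\hat r\}\,dt\le\frac{r^2+\hat r^2}{2\hat r}.$$

Thus $2\hat x^\top e\le r^2+\hat r^2$, and Eq. (15) yields $\|e\|^2\le2r^2$.

*Second inequality.* Suppose first that $q\,\hat x^\top e\ge0$. Then

$$\|Ae\|^2=(Ae)^\top\xi-q\,e^\top Au\le\|Ae\|\,\omega(r).$$

So $a\|e\|\le\omega(r)\le r\min\{\delta+\rho r/2,L\}$.

Otherwise $q>0$ and $\hat x^\top e<0$. Then $a\le\min\{\delta+\rho\hat r,L\}$, and Eq. (15) gives $\|e\|\le\sqrt{r^2-\hat r^2}$. The inequality $\hat r\sqrt{r^2-\hat r^2}\le r^2/2$ now gives Eq. (14). □

### C.2 Proof of Theorem 4.2

The first statement combines Step 1 of Appendix B.2 with Eq. (12).

Now let $\gamma\ge Ka$, and fix any $x$. Eq. (11) gives $R+\|x\|\lesssim\sqrt{W(x)/\gamma}$. Step 4 of Appendix B.2 gives $m\lesssim\sqrt{\mu W(x)}$. By the first inequality of Eq. (12),

$$W(\hat x)\le W(x)+m(R+\|x\|)\le\big(1+C\sqrt{\mu/\gamma}\big)W(x).$$

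Taking the infimum over $x$ finishes the proof. □

### C.3 Proof of Corollary 5.1

We have $\|s\|\le\|d\|$, and so

$$m\le\min\{J(0),J(s)\}\le\min\{\alpha\|d\|,\ \omega(\|d\|)\}.$$

Theorem 4.2 gives the bound on $W(\hat x)$.

Next, $\|s-\hat x\|\le m/a$. Smoothness, Eq. (10) and Theorems 3.1 and 4.2 give

$$W(s)\le W(\hat x)+\frac{m^2}a+\frac{Lm^2}{2a^2}\lesssim\frac La\,W^\star\le\kappa W^\star.$$

Finally, let $\widehat Hd=0$, so that $a=\alpha$ and $s=d$. If $\|x\|\le\|d\|/2$, projecting $Ax-g$ onto $d$ gives $J(x)\ge\alpha\|d\|/2$. Otherwise Eq. (7) gives $J(x)\ge\omega(\|d\|/2)\ge\sigma\|d\|/8$. Hence $m\asymp\|d\|\min\{\alpha,\sigma\}$.

Eq. (7) also gives $T(s)\asymp\sigma^2\|d\|^2/(\alpha+\sigma)$, which is $\gtrsim m^2/\alpha$. Theorems 3.1 and 4.2 now yield the remaining claims. □
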